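# How Many Answer Sets Can a Functional Logic Program Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ground normal logic program with $n$ rules has at most $3^{n/3}$ answer sets. We study the corresponding maximum for Cabalar's logic programs with partial evaluable functions. Our programs are safe and have no free variables, but keep their nested terms and choice variables; $n$ counts the rules other than constraints, whatever their length. The maximum is exactly $n^{n-2}$ for $n\ge4$, and exactly $\binom{n}{\lfloor n/2\rfloor}$ without choice rules. Without choice rules, the bound for normal programs survives arbitrary nesting in assigned values and positive bodies, provided that head arguments are constants and each negative literal declares a default value or tests one fixed location. It does not survive nesting in head arguments: unconditional default values alone reach $2^{n-o(n)}$. For such programs, the maximum number of answer sets in which at most $k\ge2$ rules compete for each location is $\alpha_k^{\,n-o(n)}$, where $\alpha_k$ is the $k$-step Fibonacci constant and $\alpha_2$ is the golden ratio. We give matching enumeration algorithms, one of them randomised. Their growth rates are optimal under the (randomised) Strong Exponential Time Hypothesis.

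**Keywords:** Answer Set Programming, Equilibrium Logic, Partial Functions, Extremal Problems.

## 1 Introduction

In Answer Set Programming (ASP), the solutions of a problem are represented by the answer sets of a program. A basic measure of a class of programs is therefore how many answer sets a given number of rules can produce. It limits the families of solutions that the class can describe, and it indicates how large a space a solver may have to explore. For ground normal programs with $n\ge 2$ rules, Cholewiński and Truszczyński (1999) proved that the maximum is

$$
\mu(n)=\begin{cases}3^{n/3}& n\equiv0 \pmod 3,\\ 4\cdot3^{(n-4)/3}& n\equiv1 \pmod 3,\\ 2\cdot3^{(n-2)/3}& n\equiv2 \pmod 3.\end{cases}
$$

Cabalar (2011) extended ASP with partial evaluable functions. His rules can nest terms, assign a value with $f(\mathbf t):=t'$, choose one with $f(\mathbf t)\in\{X\mid\varphi(X)\}$, and declare default values. The language has recently been generalised and implemented on top of clingo (Cabalar et al. 2026). Programs are run by flattening functions into predicates and grounding the result. This translation does not tell us how many answer sets $n$ functional rules can have, because one variable-free rule with nested terms may turn into arbitrarily many ground rules. The question is relevant to a solver that works on the functional rules themselves, which Cabalar proposed as future work.

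In this paper we answer it for *closed* programs. These are safe programs whose free variables have been instantiated, with terms and choice variables left in place. Let $n$ be the number of rules that are not constraints. The table gives the maximum under several restrictions on those rules. A *default* literal is the negative literal used to declare a default value, and a *local* literal tests one fixed ground atom or function application.

| Choice rules | Head arguments | Negative literals | Maximum |
|---|---|---|---|
| no | constants | default or local | $\mu(n)$ for $n\ge2$ (Theorem 1) |
| no | arbitrary | default or local | $2^{n-o(n)}$ (Corollary 1) |
| no | constants or arbitrary | arbitrary | $\binom{n}{\lfloor n/2\rfloor}$ (Theorem 2) |
| yes | constants or arbitrary | none or arbitrary | $n^{n-2}$ for $n\ge4$ (Theorem 3) |

Assigned values and positive literals are unrestricted in every row. The first row thus extends the bound of Cholewiński and Truszczyński to a much larger class.

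The second row is the least expected. It is reached by programs that only declare default values, with no further conditions. Their only source of nondeterminism is that several rules offer different values for the same function application. One might expect $k$ competing rules to yield at most a factor $k$, which would lead back to $\mu(n)$. We show that, if at most $k$ rules compete for each application, the exact growth rate is the root $\alpha_k>1$ of

$$x^{-1}+x^{-2}+\dots+x^{-k}=1. \tag{1}$$

Already $\alpha_2=1.618\ldots$ exceeds $3^{1/3}=1.442\ldots$, and $\alpha_k$ tends to $2$.

Section 2 illustrates the reason for this behaviour, and Section 3 fixes the language. Sections 4 to 6 present the bounds, and Section 7 their algorithmic counterparts. Related work and conclusions follow in Sections 8 and 9. Proofs are collected in the Appendix.

## 2 A Motivating Example

The *apartness* atom $t_1\mathbin{\#}t_2$ says that both terms are defined and different. Following Cabalar (2011), a default value is declared by the rule

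$$f(\mathbf t):=t'\ \text{:-}\ \neg\big(f(\mathbf t)\mathbin{\#}t'\big).$$

We call this rule a *bare default* and abbreviate it as $f(\mathbf t)\Leftarrow t'$.

**Example 1.** Rooms $a$ and $b$ are white by default. Each of two painters offers to paint one room green. The first offers room $a$ if $b$ is white, and room $c$ if $b$ is green. The second offers room $b$ if $a$ is white, and room $c$ if $a$ is green:

$$
\begin{array}{ll}
col(a)\Leftarrow white & col(b)\Leftarrow white\\
col(g(col(b)))\Leftarrow green\qquad & col(h(col(a)))\Leftarrow green\\
g(white)\Leftarrow a & h(white)\Leftarrow b\\
g(green)\Leftarrow c & h(green)\Leftarrow c
\end{array}
$$

There are three answer sets. In one, $a$ and $b$ are white and $col(c)$ is undefined. In the other two, exactly one of $a,b$ is green, and so is $c$. □

Consider the answer set in which $a$ is green. The rule that could have made $b$ green is not spent on $b$. It moves to room $c$, where a larger program could use it in another conflict. A rule with a fixed head cannot do this.

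Suppose that this reuse could be organised without waste. Then a white room would cost one rule and a green room two. The number of colour sequences with total cost $n$ is a Fibonacci number. Section 6 shows that this growth rate can be approached, and that it cannot be exceeded when at most two rules compete for each location.

## 3 Closed Functional Logic Programs

We use the programs of Cabalar (2011, Section 5). A signature has a finite non-empty set $\mathcal C$ of Herbrand constants, a set $\mathcal F$ of evaluable functions and a set of predicates. An *atom* has the form $p(\mathbf t)$, $t_1=t_2$ or $t_1\mathbin{\#}t_2$. A *literal* is an atom or its negation. We write $E\,t$ for $t=t$, and $B^+$ for the conjunction of the positive literals in a conjunction $B$.

**Definition 1 (Closed program).** A *closed rule* has one of the forms

$$p(\mathbf t)\ \text{:-}\ B,\qquad f(\mathbf t):=t'\ \text{:-}\ B,\qquad f(\mathbf t)\in\{X\mid\varphi(X)\}\ \text{:-}\ B,\qquad \bot\ \text{:-}\ B,$$

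called *predicate rule*, *assignment*, *choice rule* and *constraint*. Here $f\in\mathcal F$, both $B$ and $\varphi$ are conjunctions of literals, and the only variable is $X$, inside the braces. A choice rule is *safe* if some positive literal of $\varphi$

- (a) contains $X$ as an argument of a predicate $p$ or of an evaluable function, or
- (b) equates $X$ with a term $g(\mathbf u)$, where $g\in\mathcal F$, or
- (c) equates $X$ with a Herbrand constant.

A *program* is a finite set of closed rules whose choice rules are safe. Rules other than constraints are called *proper*, and $n$ always denotes their number. □

Cases (a) and (b) come from Cabalar's safety condition. Case (c) arises from his condition $X=Y$ when the free variable $Y$ is instantiated.

A *location* is an expression $f(\mathbf c)$ or $p(\mathbf c)$, with $\mathbf c$ a tuple of Herbrand constants. A *state* $S$ is a partial map that gives function locations values in $\mathcal C$ and predicate locations the value *true*. Its pairs are called *entries*. Evaluation is strict: terms are evaluated from the inside out, and a term is undefined as soon as one lookup fails.

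The atom $p(\mathbf t)$ holds in $S$ if it evaluates to a location in $\operatorname{dom}S$. The atom $t_1=t_2$ holds if both sides are defined and equal, and $t_1\mathbin{\#}t_2$ holds if they are defined and different. An atom that holds in $S$ holds in every extension of $S$.

For states $H\subseteq T$, the here-and-there interpretation $\langle H,T\rangle$ satisfies

- an atom, if the atom holds in $H$;
- $\neg\beta$, if $T$ does not satisfy $\beta$ classically;
- $\beta\to\gamma$, if $T$ satisfies it classically and $\langle H,T\rangle$ satisfies $\gamma$ or fails to satisfy $\beta$.

Conjunction, disjunction and quantifiers over $\mathcal C$ have their usual meaning.

The *guard* $G_r$ of a proper rule $r$ is its body together with $E\,t$ for each $t$ in $\mathbf t$ and, for an assignment, $E\,t'$. As in the appendix of Cabalar (2011), a predicate rule stands for $G_r\to p(\mathbf t)$, an assignment for $G_r\to f(\mathbf t)=t'$, and a constraint for $\neg B$. A choice rule stands for the conjunction of

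$$\forall X\,\big(G_r\wedge\varphi(X)\to f(\mathbf t)=X\vee\neg(f(\mathbf t)=X)\big), \tag{2}$$

$$\neg\big(G_r\wedge\neg\exists X\,(\varphi(X)\wedge f(\mathbf t)=X)\big). \tag{3}$$

A state $T$ is a *model* of a program if $\langle T,T\rangle$ satisfies it. It is an *answer set*, or equilibrium model, if moreover no $\langle H,T\rangle$ with $H\subsetneq T$ satisfies it.

We shall work with a more concrete description. A proper rule $r$ *claims* the location $\ell$ in $S$ if $G_r^+$ holds in $S$ and evaluating the head arguments gives $\ell$. A predicate rule then *proposes* the value *true*, and an assignment proposes the value of $t'$. Claims and proposals persist in extensions of $S$. The rule is *applied* in $S$ if all of $G_r$ holds in $S$.

Thus $T$ is a model exactly when no constraint body holds in $T$ and every applied rule claims a location $\ell\in\operatorname{dom}T$ with a correct value. Correct means that $T(\ell)$ is the proposed value or, for a choice rule, that $\varphi(T(\ell))$ holds in $T$. The *premise* of such an applied rule is $G_r^+$, with $\varphi^+(T(\ell))$ added for a choice rule.

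**Definition 2 (Derivation).** A *derivation* of a model $T$ is a sequence $r_1,\dots,r_s$ of rules applied in $T$ such that

1. the locations $\ell_1,\dots,\ell_s$ that they claim list $\operatorname{dom}T$ without repetition, and
2. the premise of $r_i$ holds in the restriction of $T$ to $\{\ell_1,\dots,\ell_{i-1}\}$. □

**Lemma 1.** A state is an answer set iff it is a model that has a derivation. This can be tested in polynomial time. □

**Lemma 2.** If $S$ and $T$ are answer sets and $S\subseteq T$, then $S=T$. □

## 4 Shallow Programs

The *default literal* of an assignment with head $f(\mathbf t):=t'$ is $\neg(f(\mathbf t)\mathbin{\#}t')$. A negative literal is *local* if it has one of the forms

$$\neg p(\mathbf c),\qquad\neg(f(\mathbf c)=d),\qquad\neg(f(\mathbf c)\mathbin{\#}d),\qquad\neg E\,f(\mathbf c),$$

where $\mathbf c$ and $d$ consist of Herbrand constants. A local literal is false in a state iff a single entry of that state makes it false.

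**Definition 3 (Shallow program).** A program is *shallow* if it has no choice rules, all its head arguments are Herbrand constants, and each negative literal of a proper rule is local or is the default literal of that rule. □

Propositional normal programs are shallow. So is an inertia rule $f(2)\Leftarrow f(1)$, and so is $a:=f(g(b),h(b))\ \text{:-}\ p(f(b,b))\wedge\neg q$, where $b$ is an evaluable constant. The last rule may read different locations and write different values in different answer sets. This freedom does not increase the maximum.

**Theorem 1.** For $n\ge2$, the maximum number of answer sets of a shallow program with $n$ proper rules is $\mu(n)$. □

The proof selects one rule at random for each location. Once the selection is made, all values are fixed, and the answer sets derived by the selected rules are maximal independent sets of a graph.

## 5 Unrestricted Negation and Choice

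By strictness, a nested term is defined only when all its lookups succeed. Under negation it can therefore express the negation of a conjunction. This is enough to reach the largest value possible without choice.

**Theorem 2.** For $n\ge1$, the maximum number of answer sets of a program with $n$ proper rules and no choice rules is $\binom n{\lfloor n/2\rfloor}$. It is attained with Herbrand constants as head arguments. □

Choice rules allow many more answer sets.

**Example 2 (Trees).** Consider the $n$ rules

$$f(0):=0,\qquad f(i)\in\{X\mid E\,f(X)\}\quad(1\le i<n).$$

Take any tree on $\{0,\dots,n-1\}$, rooted at $0$. Let $f(0)=0$ and let $f(i)$ be the parent of $i$ for $i>0$. This state is a model, and listing the rules from the root downwards gives a derivation. By Cayley's formula we obtain $n^{n-2}$ answer sets. □

No combination of negation, nesting and large arities improves on this example.

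**Theorem 3.** For $n\ge4$, the maximum number of answer sets of a program with $n$ proper rules is $n^{n-2}$. □

The upper bound comes from safety. Unless it is a fixed constant, a chosen value must be copied from a fixed position of an entry that another rule has already derived. So every answer set is described by a forest on the rules, and these forests turn out to form an antichain. Without safety there is no bound in terms of $n$, since $a\in\{X\mid X=X\}$ has $|\mathcal C|$ answer sets.

## 6 Default Values

**Definition 4 (Default program, contention).** A *default program* has no choice rules, and each negative literal of a proper rule is the default literal of that rule. The *contention* of an answer set $T$ is the largest number of rules that claim one location in $T$. □

For $k\ge2$, let $\alpha_k$ be the root of (1) greater than $1$. Thus $\alpha_2=(1+\sqrt5)/2$, $\alpha_3=1.839\ldots$ and $\alpha_4=1.927\ldots$

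**Theorem 4.** For $k\ge2$, a default program with $n$ proper rules has at most $\alpha_k^n$ answer sets of contention at most $k$. □

**Theorem 5.** Let $k\ge2$ and $1<b<\alpha_k$. For all sufficiently large $n$, some program of $n$ bare defaults has at least $b^n$ answer sets of contention at most $k$. The number of symbols in each of its rules is bounded by a constant that depends only on $k$ and $b$. □

**Corollary 1.** For programs of bare defaults, and also for default programs, the maximum number of answer sets of contention at most $k$ is $\alpha_k^{\,n-o(n)}$ for each fixed $k\ge2$. The maximum total number of answer sets is $2^{n-o(n)}$ for every class of programs without choice rules that contains all programs of bare defaults. □

The construction for Theorem 5 has two steps. The first shows that a bare default can carry out any finite sequential procedure that reads some values and then makes one proposal.

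**Definition 5 (Scheme).** A *scheme* consists of a finite set $K$ of cells, a finite non-empty set $V$ of values, and a list of finite decision trees. An inner node is labelled by a cell and has one child for each value. A leaf is blank or is labelled by a pair in $K\times V$.

A tree *proposes* $(c,v)$ on a partial map $x$ from $K$ to $V$ if the path determined by $x$ meets only defined cells and ends in a leaf labelled $(c,v)$. A total map $x:K\to V$ is an *outcome* if $K$ can be ordered so that each $(c,x(c))$ is proposed by some tree on the restriction of $x$ to the cells before $c$. Its *contention* is the largest number of trees that make a proposal for one cell on $x$. □

**Lemma 3.** For every scheme with $N$ trees there is a constant $e$ with the following property. For each $q$ there is a program of $q(N+1)+e$ bare defaults, each with a number of symbols independent of $q$, that uses unary functions $f_1,\dots,f_q$. For any outcomes $x_1,\dots,x_q$ of contention at most $k$, where $k\ge1$, this program has an answer set of contention at most $k$ in which $f_i(c)=x_i(c)$ for all $i$ and all $c\in K$. □

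The second step organises the reuse seen in Example 1.

**Lemma 4.** For $k\ge2$ and $1<b<\alpha_k$, there is a scheme with $N$ trees, for some $N$, that has at least $2b^{N+1}$ outcomes of contention at most $k$. □

The cells are divided into a long sequence of blocks. Each block employs a large pool of trees, each testing for one particular pattern. In an intended outcome, a cell with value $j$ uses up exactly $j$ trees. Every other tree discovers that its pattern is absent, reads the finished block and moves to the next one. The pool is thus paid for only once, however many blocks there are.

## 7 Computing the Answer Sets

We write $O^*(\cdot)$ to omit factors polynomial in the length of the input.

**Theorem 6.** Given a program with $n\ge2$ proper rules, one can list

1. all its answer sets in time $O^*(n^n)$;
2. all its answer sets in time $O^*(2^n)$, if it has no choice rules;
3. all its answer sets of contention at most $k$ in time $O^*(\alpha_k^n)$, if it is a default program and $k\ge2$;
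4. all its answer sets in time $O^*(3^{n/3})$, by a randomised algorithm with success probability at least $2/3$, if it is shallow. □

The Strong Exponential Time Hypothesis, which goes back to Impagliazzo and Paturi (2001), implies that satisfiability of CNF formulas with $v$ variables cannot be decided in time $O^*(2^{(1-\delta)v})$ for any $\delta>0$. Under this hypothesis, in its randomised form where appropriate, the four growth rates are optimal even for deciding whether the list is empty.

**Theorem 7.** Each of the following would give an $O^*(2^{(1-\delta)v})$ algorithm for CNF satisfiability, for some $\delta>0$:

1. deciding whether a program has an answer set in time $O^*(n^{(1-\varepsilon)n})$, for some $\varepsilon>0$;
2. deciding this for default programs in time $O^*(b^n)$, for some $b<2$;
3. deciding whether a default program has an answer set of contention at most $k$ in time $O^*(b^n)$, for some $k\ge2$ and $b<\alpha_k$;
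4. deciding whether a shallow program has an answer set in time $O^*(b^n)$, for some $b<3^{1/3}$.

The resulting algorithm is randomised only if the assumed one is. □

## 8 Related Work

The closest work is that of Cholewiński and Truszczyński (1999), who introduced extremal questions of this kind for propositional programs. They obtained $\mu(n)$ by induction, described the extremal programs and gave an algorithm with a search space of size $O(3^{n/3})$. Theorem 1 contains their numerical bound. We prove it by a reduction to the theorem of Moon and Moser (1965). They also mention Sperner's bound, as the estimate that they improve. For normal programs it follows because answer sets are subsets of a fixed set of $n$ heads. In our setting there is no such fixed set, and the bound is attained. Lonc and Truszczyński (2006) study bounds and algorithms in terms of the number of atoms, for rules of bounded length.

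Evaluable functions in ASP have been studied by Lin and Wang (2008), Cabalar (2011), Balduccini (2013), and Bartholomew and Lee (2019). Cabalar et al. (2026) place these semantics in one framework and give a flattening of linear size before grounding. We know of no earlier extremal bounds for these languages. Our results concern Cabalar's semantics only.

Default assignments resemble the open rules of finite-choice logic programming (Martens et al. 2025). There, a variable-free rule concludes on one fixed attribute, so it cannot be redirected as in Example 1. Generating spanning trees is a standard example for choice constructs, and it appears in that paper too. The contribution of Theorem 3 is the matching upper bound.

The counting step for Theorem 4 is Kraft's inequality. Bounding the number of solutions by encoding them is familiar from the satisfiability coding lemma of Paturi et al. (1999). The sampling step in Theorem 6 is the standard branching on a vertex of minimum degree.

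## 9 Conclusions

We have determined how the constructs of functional ASP affect the number of answer sets of $n$ closed rules. Nesting in assigned values and positive bodies alone leaves the maximum for normal programs unchanged. Nesting under negation raises it to Sperner's number, and safe choice raises it to Cayley's number. Nesting in head arguments lets unused default rules be redirected. The resulting growth rates are the $k$-step Fibonacci constants under bounded contention, and $2$ in general.

Two questions remain open. The first is the $o(n)$ term in Corollary 1. The second concerns rule length. The rules in Theorem 5 are very long when $b$ is close to $\alpha_k$, and we do not know the growth rate under a fixed bound on their length.

## Appendix. Proofs

Besides Hall's matching theorem and Stirling's formula, we use three classical results.

- A graph with at most $n$ vertices, where $n\ge2$, has at most $\mu(n)$ maximal independent sets (Moon and Moser 1965).
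- An antichain of subsets of an $n$-element set has at most $\binom n{\lfloor n/2\rfloor}$ members (Sperner 1928).
- For $j,c\ge1$, there are $j(j+c)^{c-1}$ rooted forests on $j+c$ labelled vertices with a prescribed set of $j$ roots (Cayley 1889; see Takács 1990).

**Proof of Lemma 1.** Let $T$ be a model and $H\subseteq T$. Constraints and formulas (3) are negations, so $\langle H,T\rangle$ satisfies them. It also satisfies every rule that is not applied in $T$.

Now let $r$ be applied in $T$ and claim $\ell$. If $r$ is a choice rule, the instances of (2) with $X\ne T(\ell)$ hold through their negative disjunct. So for each kind of rule just one implication remains, and the negative literals of its antecedent are true in $T$. That antecedent holds in $\langle H,T\rangle$ iff the premise of $r$ holds in $H$. In that case the consequent holds iff $\ell\in\operatorname{dom}H$. Hence $\langle H,T\rangle$ satisfies the program iff

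$(\ast)$ every rule applied in $T$ whose premise holds in $H$ claims a location in $\operatorname{dom}H$.

If $T$ has a derivation, induction along it shows that $(\ast)$ forces $H=T$. Conversely, start from $H=\emptyset$. While some rule violates $(\ast)$, add the entry of $T$ at the location that it claims. The final $H$ satisfies $(\ast)$. If $T$ is an answer set, then $H=T$ and the rules used form a derivation. This process and the model test both take polynomial time. □

From now on we fix one derivation for each answer set.

**Proof of Lemma 2.** Follow the derivation of $T$, and suppose that $\ell_1,\dots,\ell_{i-1}\in\operatorname{dom}S$. Then $r_i$ claims $\ell_i$ in $S$. The negative literals of its guard hold in $T$, hence also in $S$. So $r_i$ is applied in the model $S$, and $\ell_i\in\operatorname{dom}S$. By induction $S=T$. □

**Proof of Theorem 1.** For the lower bound, write $n=k_1+\dots+k_s$ with $k_i\in\{2,3,4\}$ and $\prod_i k_i=\mu(n)$. Take evaluable constants $a_i$ and the rules $a_i\Leftarrow j$ for $1\le j\le k_i$. Each way of giving every $a_i$ one of its proposed values is an answer set.

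For the upper bound, note that each proper rule has a fixed head location. Let $k_\ell$ be the number of rules with head location $\ell$, so that $\sum_\ell k_\ell=n$. A *selection* $\pi$ picks one such rule $\pi(\ell)$ for each head location $\ell$.

*The graph of a selection.* Start from the empty state. As long as some selected rule claims an undefined location, enter the value that it proposes. Let $U_\pi$ be the final state. Since each location has one selected rule and proposals persist, $U_\pi$ contains every proposal that a selected rule makes in it.

For $\ell\in\operatorname{dom}U_\pi$, let $R(\ell)$ be the set of locations looked up when $G^+_{\pi(\ell)}$ is evaluated in $U_\pi$. By strictness, for every $H\subseteq U_\pi$,

$$G^+_{\pi(\ell)}\text{ holds in }H\iff R(\ell)\subseteq\operatorname{dom}H. \tag{4}$$

In particular, all members of $R(\ell)$ were entered before $\ell$. Let $A(\ell)$ be the least set that contains $\ell$ and includes $R(\lambda)$ for each of its members $\lambda$.

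For $\ell,\ell'\in\operatorname{dom}U_\pi$, say that $\ell'$ *blocks* $\ell$ if the entry $(\ell',U_\pi(\ell'))$ falsifies a local literal of $\pi(\lambda)$ for some $\lambda\in A(\ell)$. The vertices of the graph $\Gamma_\pi$ are the locations in $\operatorname{dom}U_\pi$ that do not block themselves. Two vertices are adjacent if one blocks the other.

*Answer sets give maximal independent sets.* Say that an answer set $T$ *fits* $\pi$ if all the rules of its derivation are selected. Suppose that it does. Induction along the derivation gives $T\subseteq U_\pi$, so $T$ is determined by its domain.

For each $\lambda\in\operatorname{dom}T$, the rule $\pi(\lambda)$ is applied in $T$. By (4), it follows that $A(\ell)\subseteq\operatorname{dom}T$ for every $\ell\in\operatorname{dom}T$. It also follows that no member of $\operatorname{dom}T$ blocks itself or another member. So $\operatorname{dom}T$ is an independent set of $\Gamma_\pi$.

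To see that it is maximal, take a vertex $\ell\notin\operatorname{dom}T$. Let $\lambda$ be the member of $A(\ell)\setminus\operatorname{dom}T$ that was entered first in $U_\pi$. Then $R(\lambda)\subseteq\operatorname{dom}T$, so $\pi(\lambda)$ claims $\lambda$ in $T$. This rule is not applied, because $T$ is a model and $\lambda$ is undefined in it. Its default literal, if present, is true in $T$. Hence an entry of $T$ falsifies one of its local literals, and the location of that entry blocks $\ell$.

*Counting.* Replace each vertex $\ell$ of $\Gamma_\pi$ by a clique of size $k_\ell$, and join the cliques of adjacent vertices completely. The resulting graph $\Gamma'_\pi$ has at most $n$ vertices. Each maximal independent set $I$ of $\Gamma_\pi$ gives $\prod_{\ell\in I}k_\ell$ maximal independent sets of $\Gamma'_\pi$, and different sets $I$ give different ones. Therefore

$$\sum_{T\text{ fits }\pi}\ \prod_{\ell\in\operatorname{dom}T}k_\ell\le\mu(n).$$

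Choose $\pi$ uniformly at random. An answer set $T$ fits $\pi$ with probability $\prod_{\ell\in\operatorname{dom}T}k_\ell^{-1}$. So the expectation of the left side is the number of answer sets. □

For Theorems 2 and 3 we encode answer sets as forests. Call a choice rule *linked* if it satisfies (a) or (b) of Definition 1, and fix an occurrence of $X$ that witnesses this. Call all other proper rules *determinate*.

Let $r$ be linked. The fixed occurrence singles out an expression $p(\mathbf u)$ or $g(\mathbf u)$. Suppose that $\varphi^+(v)$ holds in a state $H$. By strictness, this expression, with $v$ in place of $X$, looks up a location $\lambda\in\operatorname{dom}H$. In case (a), $v$ is the argument of $\lambda$ at the position of $X$. In case (b), $v=H(\lambda)$. In both cases

$$v=\operatorname{pick}_r(\lambda,H(\lambda))$$

for a partial function $\operatorname{pick}_r$ that depends only on $r$.

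Apply this observation to a linked rule $r_i$ in the derivation of $T$, with $v=T(\ell_i)$ and $H$ the restriction of $T$ to the earlier locations. We get $\lambda=\ell_j$ for some $j<i$, and we call $r_j$ the *parent* of $r_i$. The *code* of $T$ is the resulting rooted forest on $\{r_1,\dots,r_s\}$. Its roots are exactly its determinate rules. One forest is *contained* in another if each of its vertices is a vertex of the other, with the same parent when it has one.

**Lemma 5.** If the code of an answer set $S$ is contained in the code of an answer set $T$, then $S=T$.

*Proof.* Let $r_1,\dots,r_s$ be the derivation of $S$, with locations $\ell_1,\dots,\ell_s$. We show by induction that $r_i$ claims $\ell_i$ in $T$ and that $T(\ell_i)=S(\ell_i)$.

Let $H$ be the restriction of $S$ to $\ell_1,\dots,\ell_{i-1}$. By the induction hypothesis $H\subseteq T$. The rule $r_i$ claims $\ell_i$ in $H$, hence in $T$. It belongs to the code of $T$, so it is applied in $T$.

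If $r_i$ is determinate, then $S(\ell_i)$ and $T(\ell_i)$ both equal the value proposed in $H$, or both equal the constant of case (c). If $r_i$ is linked, it has the same parent $r_j$ in both codes, with $j<i$. That parent has the same entry in $S$ and $T$, and both values are obtained by applying $\operatorname{pick}_{r_i}$ to this entry.

Thus $S\subseteq T$, and Lemma 2 gives $S=T$. □

**Proof of Theorem 2.** Without choice rules, a code is just a set of proper rules. By Lemma 5, different answer sets have incomparable codes. Sperner's theorem gives the upper bound.

For the lower bound, put $h=\lfloor n/2\rfloor$ and take unary evaluable functions $g_1,\dots,g_n$. For each $h$-element set $I=\{i_1<\dots<i_h\}\subseteq\{1,\dots,n\}$, let $t_I=g_{i_1}(\cdots g_{i_h}(0)\cdots)$. Consider the rules

$$g_i(0):=0\ \text{:-}\ \bigwedge_{|I|=h,\ i\notin I}\neg E\,t_I\qquad(1\le i\le n).$$

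For $|J|=h$, let $T_J$ consist of the entries $(g_i(0),0)$ with $i\in J$. The term $t_I$ is defined in $T_J$ iff $I\subseteq J$, that is, iff $I=J$. So the $i$-th rule is applied iff $i\in J$. Hence $T_J$ is a model, and its applied rules form a derivation in any order. □

**Proof of Theorem 3.** Example 2 gives the lower bound. For the upper bound, let there be $d$ determinate rules and $c=n-d$ linked rules. By Lemma 5, different answer sets have incomparable codes. If $c=0$, there are at most $2^n\le n^{n-2}$ codes. If the empty forest is a code, there is only one answer set. If $d=0$, no other code is possible. So assume that $c,d\ge1$ and that every code has a root.

Fix a set $D$ of $j\ge1$ determinate rules. Let $P_i$ be the set of forests whose root set is $D$ and whose other vertices are $i$ of the linked rules. For $i<c$, a forest in $P_i$ is contained in

$$(c-i)(j+i)\ge i+1$$

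forests of $P_{i+1}$, obtained by choosing a new vertex and its parent. A forest in $P_{i+1}$ contains at most $i+1$ forests of $P_i$, since one linked vertex must be removed.

By double counting and Hall's theorem, there is an injection $P_i\to P_{i+1}$ that sends each forest to one containing it. These injections partition $P_0\cup\dots\cup P_c$ into $|P_c|=j(j+c)^{c-1}\le jn^{c-1}$ chains, and each chain holds at most one code. Summing over $D$, the number of answer sets is at most

$$\sum_{j=1}^d\binom dj\,j\,n^{c-1}=d\,2^{d-1}n^{n-d-1}\le4^{d-1}n^{n-d-1}\le n^{n-2},$$

because $d\le2^{d-1}$ and $n\ge4$. □

**Proof of Theorem 4.** In a model of a default program, every claimed location is defined. Otherwise the claiming rule would have no false negative literal, so it would be applied and violated.

Fix an order of the proper rules, and consider the following *decoder*, which reads a stream of numbers from $\{1,\dots,k\}$. It starts with $H=\emptyset$. While some unvisited rule claims a location in $H$, it visits the first such rule, and this counts as a visit to the claimed location $\ell$. At the first visit to $\ell$, it reads the next number $j$ of the stream. At the $j$-th visit to $\ell$, if there is one, it enters in $H$ the value proposed by the rule being visited. When no unvisited rule claims a location, it outputs $H$.

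Let $T$ be an answer set of contention at most $k$. Run the same loop without a stream, entering a proposal for $\ell$ exactly when $\ell$ is still undefined and the proposed value is $T(\ell)$. Then $H\subseteq T$ throughout, so every visited location is claimed in $T$ and lies in $\operatorname{dom}T$.

At the end, $H=T$. Otherwise, take the first rule in the derivation of $T$ whose location is not in $\operatorname{dom}H$. Its premise holds in $H$, so it has been visited. At that visit it proposed the value that $T$ gives to its location, and this value would have been entered.

Each visited location $\ell$ was therefore filled at some visit, say the $j_\ell$-th. Its visitors are distinct rules that claim $\ell$ in $T$, so $j_\ell\le k$. Each rule is visited at most once, so $\sum_\ell j_\ell\le n$. Let $w_T$ list the numbers $j_\ell$ in order of first visit. On any stream that begins with $w_T$, the decoder repeats this run and outputs $T$.

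Now draw the numbers of the stream independently, taking $j$ with probability $\alpha_k^{-j}$. This is a distribution by (1). The output is $T$ with probability at least $\alpha_k^{-\sum_\ell j_\ell}\ge\alpha_k^{-n}$. So there are at most $\alpha_k^n$ such answer sets. □

**Proof of Lemma 3.** Take as Herbrand constants the cells, the values, the nodes of all the trees, and a new constant $*$. Fix $v_0\in V$. The program has the following *table rules*, and $e$ is their number.

- For an inner node $u$ labelled $c$: the rule $ask(u)\Leftarrow c$, and $next(u,v)\Leftarrow u_v$ for each $v\in V$, where $u_v$ is the corresponding child.
- For a leaf $u$: the rules $ask(u)\Leftarrow *$ and $next(u,v_0)\Leftarrow u$.
- For a leaf $u$ labelled $(c,v)$: also $cell(u)\Leftarrow c$ and $val(u)\Leftarrow v$.

For each $i\le q$, add $f_i(*)\Leftarrow v_0$. For each $i\le q$ and each tree, with root $\rho$ and depth $h$, define the terms

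$$s_0=\rho,\qquad s_{t+1}=next\big(s_t,\,f_i(ask(s_t))\big)$$

and add the rule

$$f_i(cell(s_h))\Leftarrow val(s_h). \tag{5}$$

This gives $q(N+1)+e$ rules, whose numbers of symbols do not depend on $q$.

Let $T$ consist of the entries given by the table rules, the entries $(f_i(*),v_0)$, and the entries $(f_i(c),x_i(c))$ for $c\in K$. Consider any $H\subseteq T$ that contains all entries of the first two kinds. By induction on $t$, the value of $s_t$ in $H$ is the node reached after $t$ steps, when cells are read through $f_i$ and the path stays at a leaf once it gets there. The term is undefined if the path needs an undefined cell. So (5) claims $f_i(c)$ and proposes $v$ in $H$ iff its tree proposes $(c,v)$ on the part of $x_i$ present in $H$.

Every location claimed in $T$ is defined. A bare default that claims a defined location is applied exactly when it proposes the value of that location. Hence $T$ is a model. For a derivation, take first the table rules and the rules for $f_i(*)$. Then, for each $i$, follow the order of cells that makes $x_i$ an outcome. Finally, each $f_i(c)$ is claimed by at most $k$ rules, and every other defined location by one. □

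**Proof of Lemma 4.** Write $\alpha=\alpha_k$. For a large integer $M$, put

$$m_j=\lfloor M\alpha^{-j}\rfloor\quad(1\le j\le k),\qquad m=\sum_j m_j,\qquad w=\sum_j j\,m_j.$$

Let $W$ be the set of words in $\{1,\dots,k\}^m$ with exactly $m_j$ occurrences of each letter $j$. By (1) we have $m=M-O(1)$, so $\ln(m_j/m)=-j\ln\alpha+O(1/M)$. Stirling's formula gives

$$\ln|W|=-\sum_jm_j\ln(m_j/m)+O(\log M)=w\ln\alpha+O(\log M).$$

Since $w\ge m$, we can fix $M$ so that $|W|>b^w$.

*Jobs.* For $x\in W$, let $x_{<j}$ be the restriction of $x$ to the positions whose letter is less than $j$. A *job* is a triple $(j,y,i)$, where $1\le j\le k$, $y=z_{<j}$ for some $z\in W$, and $i$ is a position outside $\operatorname{dom}y$. Let $J$ be the number of jobs.

A word $x\in W$ *triggers* $(j,y,i)$ if $x$ agrees with $y$ on $\operatorname{dom}y$. In that case $y\subseteq x_{<j}$. Both have $m_1+\dots+m_{j-1}$ positions, so they are equal. The jobs triggered by $x$ are therefore exactly

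$$(j,\,x_{<j},\,i)\qquad\text{with }1\le i\le m\text{ and }1\le j\le x_i, \tag{6}$$

and there are $\sum_ix_i=w$ of them.

*Allotting jobs.* Let $L\ge1$. The cells are the pairs $(a,i)$ with $1\le a\le L$ and $1\le i\le m$, and those with first component $a$ form *block* $a$. The values are $1,\dots,k$. There are $N=Lw+J$ numbered trees.

For words $x^1,x^2,\dots\in W$, allot jobs block by block. In block $a$, give the $J$ jobs, in a fixed order, to the $J$ lowest-numbered trees that were not spent in an earlier block. A tree is *spent* in block $a$ if $x^a$ triggers its job there. Exactly $w$ trees are spent in each block, so enough trees are always available. The allotment in block $a$ depends only on $x^1,\dots,x^{a-1}$.

*The trees.* Each tree performs the following steps for $a=1,\dots,L$. On reaching block $a$ it has read all the earlier blocks, so it knows its job in block $a$, if it has one.

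1. If its job is $(j,y,i)$, it reads the cells $(a,p)$ with $p\in\operatorname{dom}y$. If they all agree with $y$, it stops at a leaf labelled $((a,i),j)$.
2. If it has not stopped, it reads the whole of block $a$. If the word read is not in $W$, it stops at a blank leaf.

After block $L$ it stops at a blank leaf. This describes a finite decision tree.

*Outcomes.* Take $x^1,\dots,x^L\in W$, and give the cell $(a,i)$ the value $x^a_i$. A tree makes a proposal exactly when it is spent in some block. By (6), exactly $x^a_i\le k$ trees make a proposal for $(a,i)$. One of them has the job with $j=x^a_i$ and proposes the right value. It reads only earlier blocks and cells of block $a$ with smaller values. Ordering the cells first by block and then by value shows that the map is an outcome of contention at most $k$.

We obtain $|W|^L$ such outcomes. Since $|W|>b^w$ and $J$ does not depend on $L$, a sufficiently large $L$ gives $|W|^L\ge2b^{Lw+J+1}=2b^{N+1}$. □

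**Proof of Theorem 5.** Apply Lemma 3 to the scheme of Lemma 4, with $q=\lfloor(n-e)/(N+1)\rfloor$. Pad the program to $n$ rules with bare defaults for distinct fresh evaluable constants. The number of answer sets of contention at most $k$ is at least

$$\big(2b^{N+1}\big)^q\ge2^q\,b^{\,n-e-N-1},$$

which is at least $b^n$ for large $n$. □

**Proof of Corollary 1.** The first statement combines Theorems 4 and 5. The second combines Theorems 2 and 5, since $\alpha_k\to2$. □

**Proof of Theorem 6.** In each case we generate candidate states and test them by Lemma 1. Duplicates can be removed by sorting.

For (1) and (2), enumerate the possible codes. A determinate rule is present or absent. A linked rule is absent or has one of $n-1$ parents. This gives at most $n^n$ possibilities, and $2^n$ without choice rules.

Given a possible code, start from the empty state. Repeatedly take an unused rule of the code that claims a location and whose parent, if it has one, has been used. Enter its proposed value, its constant from case (c), or the value picked from the entry of its parent. Abandon the code if this is impossible. If the code is that of an answer set $T$, induction shows that every entry made is the entry of that rule in $T$. The derivation of $T$ shows that all the rules of the code are eventually used. So the result is $T$.

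For (3), run the decoder from the proof of Theorem 4 on every word over $\{1,\dots,k\}$ with sum at most $n$, followed by ones. Keep the outputs that are answer sets of contention at most $k$. By (1) and induction, at most $\alpha_k^s$ words have sum $s$. So there are at most $(n+1)\alpha_k^n$ runs.

For (4), choose a selection $\pi$ uniformly and build the graph $\Gamma'_\pi$ from the proof of Theorem 1. Sample a maximal independent set as follows. Take a vertex of minimum degree $d$, choose $u$ uniformly among that vertex and its neighbours, and put $u$ in the set. Then delete $u$ and its neighbours, and repeat.

Any given maximal independent set contains at least one of the $d+1$ candidates. So a step follows that set with probability at least $1/(d+1)\ge3^{-(d+1)/3}$, and it deletes at least $d+1$ vertices. By induction, each maximal independent set is sampled with probability at least $3^{-n/3}$.

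The candidate state is the restriction of $U_\pi$ to the locations represented in the sample. An answer set $T$ fits $\pi$ with probability $\prod_{\ell\in\operatorname{dom}T}k_\ell^{-1}$. When it does, $\prod_{\ell\in\operatorname{dom}T}k_\ell$ different samples yield $T$. Hence one trial finds $T$ with probability at least $3^{-n/3}$. There are at most $3^{n/3}$ answer sets, so by the union bound $O(n3^{n/3})$ trials find them all with probability at least $2/3$. □

**Proof of Theorem 7.** We may assume $b>1$ and $\varepsilon<1$. Let $\psi$ be a CNF formula with $v$ variables.

The four reductions follow one pattern. We start from a *generator* program with $q=\lceil v/u\rceil$ disjoint tuples of locations $\mathbf z_1,\dots,\mathbf z_q$, and a set $Y$ of $2^u$ tuples of values. Every way of giving each $\mathbf z_i$ a value in $Y$ must occur in some answer set of the generator.

Add $u2^u$ bare defaults that tabulate fresh functions $bit_1,\dots,bit_u$, which together map $Y$ bijectively onto $\{0,1\}^u$. Add bare defaults that tabulate fresh Boolean functions $and$, $or$ and $not$. Represent the variables of $\psi$ by distinct terms $bit_j(\mathbf z_i)$, and write $\psi$ as a term $t_\psi$ over them. Finally add the constraint

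$$\bot\ \text{:-}\ \neg(t_\psi=1).$$

If $\psi$ is satisfiable, a suitable answer set of the generator, extended by the tables, is an answer set of the whole program. Conversely, in any answer set, every entry of a fresh function comes from its table, by Lemma 1. Since $t_\psi=1$ holds there, the bit terms in $t_\psi$ are defined and give a satisfying assignment. It remains to choose the generators.

For (3), use Lemmas 3 and 4, with $\mathbf z_i$ listing the locations $f_i(c)$ for $c\in K$. Take $u$ as large as possible such that there are $2^u$ outcomes of contention at most $k$, and let $Y$ consist of $2^u$ of them. Then $u$ is a constant and $2^u>b^{N+1}$. If $\psi$ is satisfiable, the answer set obtained has contention at most $k$. The program is a default program with $n=(N+1)v/u+O(1)$ proper rules. So $b^n=O(2^{(1-\delta)v})$, where $1-\delta=(N+1)\log_2b\,/\,u<1$.

For (2), use the same reduction with a $k$ such that $\alpha_k>b$.

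For (4), let each $\mathbf z_i$ consist of $L$ evaluable constants, each with three bare defaults proposing different Herbrand constants. Put $u=\lfloor L\log_23\rfloor$, and fix $L$ so large that $2^u>b^{3L}$. The program is shallow and has $n=3Lv/u+O(1)$ proper rules, so the same calculation applies.

For (1), assume that $v$ is large and put $u=\lfloor\log_2v-3\log_2\log_2v\rfloor$. Use $2^u$ facts $p(c)$ and the $q$ rules $z_i\in\{X\mid p(X)\}$, where the $z_i$ are evaluable constants. Then

$$n=\lceil v/u\rceil+(u+1)2^u+O(1)=(1+o(1))\,\frac v{\log_2v},$$

so $n^{(1-\varepsilon)n}\le2^{(1-\varepsilon+o(1))v}$.

In all four cases the program is built in time polynomial in the length of $\psi$. □
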